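\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,esint,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\T{\mathbb T}
\def\Cc{\mathcal C}\def\Lc{\mathcal L}\def\Wc{\mathcal W}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Partial regularity for viscous mean field planning\\ with Hamiltonians of power growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The planning problem of P.-L. Lions asks for a terminal reward under which a mean field game equilibrium carries one given distribution to another. We study its second order version on the torus $\T^d$, with smooth positive marginals and a bounded smooth local coupling which need not be monotone. The Hamiltonian is any smooth function $H(z)$ whose Hessian is comparable to $(1+|z|)^{\gamma-2}I_d$, for an arbitrary $\gamma>1$. In every dimension, we construct a solution whose density is bounded above and below, and which is $C^\infty$ up to the final time outside a closed Lebesgue-null set of terminal positions. Thus the target is reached by a reward which depends only on the final position and is smooth on an open set of full measure. For $\gamma=2$, the exceptional set has Hausdorff dimension strictly less than $d$.
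\end{abstract}

\section{Introduction}

In his lectures at Coll\`ege de France \cite{Lions}, P.-L. Lions asked whether a mean field game (MFG) can be steered to a prescribed distribution: {\it for two probability densities $\mu_0,\mu_1$ on the torus $\T^d$, solve}
\begin{align}
-\partial_tu-\tfrac12\Delta u-H(\nabla u)+F(x,m)&=0\quad\mbox{in }(0,1)\times\T^d,\label{HJB}\\
\partial_tm-\tfrac12\Delta m+\dv\big(m\nabla H(\nabla u)\big)&=0\quad\mbox{in }(0,1)\times\T^d,\label{FP}\\
m(0,\cdot)=\mu_0,\qquad m(1,\cdot)&=\mu_1.\label{ends}
\end{align}
With $c$ the convex conjugate of $H$, the unknowns have the following meaning.
\begin{itemize}
\item $u$ is the value of an agent who controls $dX_t=\beta_tdt+dW_t$, pays $c(\beta_t)+F(X_t,m(t,X_t))$ per unit of time, and receives $g(X_1)$, where $g:=u(1,\cdot)$;
\item $m$ is the density of a population of agents who all act optimally;
\item the incentive $g$ is not prescribed, and is determined implicitly by \eqref{ends}.
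\end{itemize}
Since $g$ is the multiplier of a constraint, its existence and its regularity are the main issues.

Lions obtained smooth solutions for bounded monotone couplings when $H$ is quadratic or essentially quadratic; see the account in Achdou, Camilli, and Capuzzo-Dolcetta \cite{ACC}. Porretta \cite{Por14} constructed weak solutions for Hamiltonians of quadratic growth. The first order problem is better understood, see Graber, M\'esz\'aros, Silva, and Tonon \cite{GMST}, Orrieri, Porretta, and Savar\'e \cite{OPS}, and Porretta \cite{Por23}. The second order problem beyond essentially quadratic Hamiltonians is listed as open in \cite[Section 4]{GMST}. For general convex costs, stochastic optimal transport describes the optimal drift as a limit along a sequence of potentials, see Mikami \cite{Mik}. Recent results which exploit the entropic structure of the quadratic cost include those of Bayraktar, Ding, and Horikawa \cite{BDH} on kinetic planning, and of Hern\'andez and Tangpi \cite{HT}, who obtain a Sobolev potential for the mean field Schr\"odinger problem.

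Ren, Tan, Touzi, and Yang \cite{RTTY} handle general Hamiltonians by letting the reward depend on the whole path. They build such rewards from minimum entropy bridges, and they point out that their representation does not identify the rewards of the form $g(X_1)$.

The objective of this paper is to obtain these Markovian rewards, with a regularity theory up to the final time. We assume that $\nabla^2H(z)$ is comparable to $(1+|z|)^{\gamma-2}I_d$ for some $\gamma>1$, that $F$ is bounded, that all data are smooth, and that the marginals are positive. There is no restriction on $\gamma$, on the dimension, or on the ellipticity ratio of $H$. Our main result, Theorem \ref{thm:main}, gives a solution which is $C^\infty$ on $[0,1]\times\T^d$ outside $\{1\}\times\Sigma$, where $\Sigma$ is closed and has measure zero. Almost every agent therefore stays in the smooth region during the whole game. For $\gamma=2$ we also show that $\dim\Sigma<d$, and that $g$ is H\"older continuous if $d\le2$. We do not assert that $\Sigma$ is empty. We also do not treat the unbounded couplings of \cite{Por14} or the controlled diffusions of \cite{RTTY}.

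The proof has two main steps. The first is the bound $|\nabla H(\nabla u)|\le C/\sqrt{1-t}$. If the drift were much larger at some scale, the noise would be negligible there. Since $\mu_1$ is positive, nearly optimal deterministic paths would then end near every point, and this forces the value function to be flat. The second step is an $\eps$-regularity theorem at $t=1$. Although the Hopf--Cole transform is not available, the linearized system has a substitute: a second order combination of its two unknowns solves the forward heat equation. This turns the terminal constraint into an elliptic equation for the incentive.

Several tools are borrowed. The blow-up scheme goes back to Giusti and Miranda \cite{GM} and Evans \cite{Ev86}. Testing the twice differentiated equation \eqref{HJB} against $m$ is classical, see Evans \cite{Ev10}, and so is the uniqueness argument of Lasry and Lions \cite{LL}. Our approximate problems end with a minimum entropy bridge, as used in \cite{RTTY}. The result is a counterpart of the partial regularity of optimal transport maps, due to De Philippis and Figalli \cite{DF} for general costs; see also Goldman and Otto \cite{GO}.

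Section \ref{sec:ex} states the main result and constructs the solution. Section \ref{sec:reg} proves partial regularity. Section \ref{sec:quad} contains the refinements for quadratic growth.

\vspace{0.5em}
\noindent{\bf Notations.} Functions on $\T^d$ are identified with periodic functions on $\R^d$. We write $s:=1-t$ for the remaining time and $S_t:=e^{t\Delta/2}$. The symbol $\asymp$ denotes two-sided bounds up to positive constants. We set $\Cc_r(x):=(1-r^2,1)\times B_r(x)$, and omit the center when it is clear. The spaces $C^\alpha$ and $C^{1+\alpha}$ are the parabolic H\"older spaces. We use freely the linear $L^p$ and Schauder estimates of \cite{LSU,Lie}.

\section{MFG planning problem: existence of a Markovian incentive}\label{sec:ex}

\subsection{Formulation of the problem and main result}

\begin{Assumption}\label{ass}
{\rm(i)} $H\in C^\infty(\R^d)$ and $\nabla^2H(z)\asymp(1+|z|)^{\gamma-2}I_d$, for some $\gamma>1$.

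\noindent{\rm(ii)} $F\in C^\infty(\T^d\times(0,\infty))$ is bounded.

\noindent{\rm(iii)} $\mu_0$ and $\mu_1$ are smooth, strictly positive probability densities on $\T^d$.
\end{Assumption}

This assumption is in force throughout. With $q:=\gamma/(\gamma-1)$, it implies $1+|\nabla H(z)|\asymp(1+|z|)^{\gamma-1}$ and $\nabla^2c(b)\asymp(1+|b|)^{q-2}I_d$.

\begin{Definition}\label{def}
A solution of the planning problem is a pair $(u,m)$, smooth on $[0,1)\times\T^d$ and satisfying \eqref{HJB}--\eqref{FP}, such that $m$ is positive and bounded, $m(0)=\mu_0$, and $(u(t),m(t))\to(g,\mu_1)$ in $L^1(\T^d)$ as $t\to1$, for some $g$. Its singular set $\Sigma$ consists of those $x\in\T^d$ for which $(u,m)$ does not extend smoothly to any $\overline{\Cc_r(x)}$.
\end{Definition}

\begin{Theorem}\label{thm:main}
Under Assumption \ref{ass}, there is a solution $(u,m)$ with the following properties.

\noindent{\rm(i)} $u(t)\to g$ in $W^{1,\gamma}(\T^d)$ as $t\to1$, and
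\begin{equation}\label{bounds}
C^{-1}\le m\le C,\qquad|\nabla H(\nabla u)|+|\nabla m|\le\frac{C}{\sqrt{1-t}}.
\end{equation}
If $F$ is non-decreasing in $m$, this is the only solution, up to adding a constant to $u$.

\noindent{\rm(ii)} The set $\Sigma$ is closed and Lebesgue-null. In particular, $g\in C^\infty(\T^d\setminus\Sigma)$.

\noindent{\rm(iii)} If $\gamma=2$, there is $\delta>0$ such that $\Sigma$ has Hausdorff dimension at most $d-\delta$ and $g\in W^{1+\delta,2}(\T^d)$. In particular, $g$ is then H\"older continuous when $d\le2$.
\end{Theorem}

Given $(u,m)$, we shall write
$$
b:=\nabla H(\nabla u),\quad f:=F(\cdot,m),\quad\rho:=m-\mu_1,\quad Q:=\tr\big(\nabla^2u\,\nabla^2H(\nabla u)\,\nabla^2u\big),
$$
and $\Lc:=\partial_t+\frac12\Delta+b\cdot\nabla$. For smooth $\varphi$ and $\Psi$, the equations give
\begin{equation}\label{calc}
\begin{gathered}
\frac d{dt}\int\varphi\,m=\int m\,\Lc\varphi,\qquad\Lc\nabla u=\nabla f,\qquad\Lc\Delta u=\Delta f-Q,\\
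\Lc\Psi(\nabla u)=\tfrac12\tr\big(\nabla^2u\,\nabla^2\Psi\,\nabla^2u\big)+\nabla\Psi\cdot\nabla f.
\end{gathered}
\end{equation}
Before the proof, we translate the theorem into the language of \cite{RTTY}. Let $X$ be the canonical process and $\P_0$ the Wiener measure with initial law $\mu_0$.

\begin{Corollary}
Let $\widehat\P$ be the law of the diffusion with drift $b$ and initial law $\mu_0$, and set $Z_t:=\nabla u(t,X_t)$. Then $\widehat\P$ is equivalent to $\P_0$, its terminal law is $\mu_1$, and
$$
g(X_1)=u(0,X_0)+\int_0^1Z_t\cdot dX_t-\int_0^1\big(H(Z_t)-f(t,X_t)\big)dt,\quad\mbox{a.s.}
$$
Moreover, $\widehat\P$ maximizes $\E[g(X_1)-\int_0^1(c(\beta_t)+f(t,X_t))dt]$ among all controls with $\E\int_0^1|\beta_t|^qdt<\infty$ whose time marginals have uniformly bounded densities.
\end{Corollary}

\begin{proof}
By \eqref{bounds}, $\widehat\P$ is well defined up to time $1$, has marginals $m(t)$, and is equivalent to $\P_0$ on each $[0,t]$, $t<1$. Under both measures $X_1\notin\Sigma$ a.s., so that $Z$ is continuous on $[0,1]$. Hence $\int_0^1|b(t,X_t)|^2dt<\infty$ under both, which gives the equivalence. The representation is It\^o's formula. For a control as in the statement, It\^o's formula also gives $\E[u(t,X_t)-\int_0^t(c(\beta)+f)]\le\int u(0)\mu_0$ for $t<1$, with equality under $\widehat\P$. We may let $t\to1$, because $u(t)\to g$ in $L^1$ and the densities converge weakly-$*$ in $L^\infty$.
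\end{proof}

\subsection{An approximation ending with an entropic bridge}

Let $\eps\in(0,\frac14)$, $R:=\eps^{-1/2}$, $\theta:=R^{q-2}$, and $\omega(v):=\min(v,R)^{q-2}$ for $v\ge1$. Define a conjugate pair $(H^\eps,c^\eps)$ by
$$
c^\eps:=c+\tfrac\theta2|\cdot|^2~\mbox{ if }q<2,\qquad c^\eps:=c~\mbox{ if }q=2,\qquad H^\eps:=H+\tfrac1{2\theta}|\cdot|^2~\mbox{ if }q>2.
$$
Then $H^\eps$ has quadratic growth, $H^\eps\to H$ in $C^\infty_{\rm loc}$, and, uniformly in $\eps$,
\begin{equation}\label{ceps}
\nabla^2c^\eps(b)\asymp\omega(1+|b|)I_d,\qquad-C\le c^\eps\le c+\tfrac12|\cdot|^2,\qquad|\nabla c^\eps(0)|\le C.
\end{equation}
For $q>2$, the first relation is checked separately for $1+|z|\le R^{q-1}$ and $1+|z|\ge R^{q-1}$, where $b=\nabla H^\eps(z)$.

The {\it approximate game} has cost $c^\eps$ and coupling $F$ on $[0,1-\eps]$. On $(1-\eps,1]$ it has cost $\frac\theta2|\cdot|^2$ and no coupling. We denote by $c_t$ the cost in force at time $t$, and define $b,f,Q$ accordingly.

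\begin{Lemma}\label{lem:approx}
The approximate game has a continuous solution $(u,m)$, smooth on $[0,1-\eps]\times\T^d$ and on $[1-\eps,1]\times\T^d$, which satisfies \eqref{ends}.
\end{Lemma}

\begin{proof}
Set $T:=1-\eps$. Let $m$ be a positive H\"older function on $[0,T]\times\T^d$, and $h$ a continuous probability density. Solve \eqref{HJB} on $[0,T]$ with Hamiltonian $H^\eps$ and $u(T)=\theta\ln S_\eps h$. Let $m'$ be the corresponding solution of \eqref{FP} starting from $\mu_0$, and let $h'$ be the probability density proportional to $\mu_1/S_\eps(m'(T)/S_\eps h)$.

All derivatives of $\ln S_\eps h$ are bounded independently of $h$. Since $F$ is bounded and $H^\eps$ has quadratic growth, $\nabla u$ is bounded in a H\"older space independently of $(m,h)$, see \cite[Chapter V]{LSU}. Thus $m'$, $1/m'$ and $h'$ satisfy H\"older bounds independent of $(m,h)$. These bounds define a convex set, compact for the uniform norm. The map $(m,h)\mapsto(m',h')$ sends this set into itself, and is continuous by uniqueness for the two equations. Schauder's theorem gives a fixed point, which is smooth by bootstrapping.

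At the fixed point, $hS_\eps(m(T)/S_\eps h)$ is a multiple of $\mu_1$ with integral one, so it equals $\mu_1$. It remains to set $u(t):=\theta\ln S_{1-t}h$ and $m(t):=S_{1-t}h\cdot S_{t-T}(m(T)/S_\eps h)$ for $t\in[T,1]$.
\end{proof}

\subsection{A scale invariant bound on the optimal drift}

\begin{Proposition}\label{prop:drift}
The solutions of Lemma \ref{lem:approx} satisfy $|b|\le C/\sqrt{1-t}$ and $C^{-1}\le m\le C$, with $C$ independent of $\eps$.
\end{Proposition}

\begin{proof}
(i) {\it Rescaling.} Let $N:=\sup\sqrt{1-t}\,|b|<\infty$, and choose a point $(1-\tau,x_0)$ where this quantity is at least $N/2$. Fix $K\ge16$ and suppose that $N\ge K$. Below, $C$ is independent of $\eps,\tau,K,N$, while $C_K$ may depend on $K$. The symbol $o(1)$ denotes quantities tending to $0$ as $N\to\infty$ for fixed $K$, uniformly in all other parameters. Set $a:=\min(q,2)$ and $V:=N/\sqrt\tau$. In steps (i)--(iv) we use the variables
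$$
s:=\frac{1-t}\tau,\qquad y:=\frac{x-x_0}{V\tau},\qquad v(s,y):=\frac{u(t,x)}{\tau V^2\omega(V)},\qquad\tilde c_s(\beta):=\frac{c_t(V\beta)}{V^2\omega(V)}.
$$
By verification, $v$ is the value function of the control problem with noise $W/N$ and running cost $\tilde c+\tilde f$. Here $|\tilde f|\le C/N$, because $V^2\omega(V)\ge V^a\ge N$. The optimal feedback $\beta=b/V$ satisfies
$$
|\beta|\le s^{-1/2},\qquad|\beta(1,0)|\ge\tfrac12,\qquad\nabla v=\nabla\tilde c_s(\beta).
$$
We only use the cost for $s\ge s_1:=1/K$. If such a time belongs to the final bridge, then $\tau\le K\eps$, so that $V\ge R$ and $\tilde c_s=\frac12|\cdot|^2$. Otherwise $\nabla^2\tilde c_s(\beta)\asymp\omega(1+V|\beta|)/\omega(V)$, and this ratio lies between $1$ and $(|\beta|+1/V)^{q-2}$. In both cases, \eqref{ceps} gives, for large $N$:
\begin{itemize}
\item $\tilde c_s\ge-C/N$, and $|\tilde c_s(0)|+|\nabla\tilde c_s(0)|=o(1)$;
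\item $\nabla\tilde c_s$ is $(a-1)$-H\"older on $B_3$ with constant $C$, and is bounded by $C_K$ on $B_{\sqrt K}$;
\item $|\nabla\tilde c_s(\beta)|\ge1/C$ whenever $|\beta|\ge\frac12$.
\end{itemize}
Consequently $|\nabla v|\le C_K$ for $s\ge s_1$, $|\nabla v|\le C$ for $s\ge\frac12$, and
\begin{equation}\label{nondeg}
|\nabla v(1,0)|\ge1/C.
\end{equation}
Our next goal is the flatness estimate
\begin{equation}\label{flat}
v(1,y)-v(1,0)\le CK^{-(a-1)/2}+o(1),\qquad|y|\le1.
\end{equation}
If $\tau>1/K$, it holds because $v(1,\cdot)$ is $C$-Lipschitz with period at most $\sqrt K/N$. We therefore assume in (ii) and (iii) that $\tau\le1/K$, so that $v$ is defined up to $s=K$.

\vspace{0.5em}
\noindent(ii) {\it A nearly optimal path ends near the origin.} The Lipschitz bound on $v(s_1,\cdot)$ allows us to discard the noise. Thus, for $s\in[s_1,K]$ and every bounded deterministic control $\alpha$,
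\begin{equation}\label{det}
v(s,y)\ge v\Big(s_1,y+\int_{s_1}^s\alpha\Big)-\int_{s_1}^s\tilde c(\alpha)-\frac{C_K}N.
\end{equation}
Along the optimal diffusion started at $(K,y)$, define the random variables
$$
e:=y+\int_{s_1}^K\beta,\qquad D:=v(K,y)-v(s_1,e)+\int_{s_1}^K\tilde c(\beta)+\frac{C_K}N.
$$
Applying \eqref{det} to each realization of $\beta$ gives $D\ge0$. Optimality gives $\E[D]\le2C_K/N$. Call a trajectory {\it good} if $D\le N^{-1/2}$ and $|W_K|/N\le K^{-1/2}$. A trajectory is then good with probability $1-o(1)$, uniformly in $y$.

Let $Y:=y+\int_0^K\beta+W_K/N$ be the final position, and let $\tilde m(y)$ be the value of $m$ at the point $(K,y)$. The terminal constraint and $\mu_1\asymp1$ imply
$$
\int_{\R^d}\tilde m(y)\,\P_y(Y\in B)\,dy\asymp|B|,\qquad\mbox{for all balls }B.
$$
Since $|Y-y|\le2\sqrt K+|W_K|/N$, every unit cube has $\tilde m$-mass at most $C_K$. Now take $B=B_{K^{-1/2}}(0)$. The probability that a trajectory from $y$ ends in $B$ and is not good is $o(1)$. It is also at most $\P(|W_K|\ge|y|-3\sqrt K)$. Summing over unit cubes, such trajectories bring a mass $o(1)$ to $B$. Hence, for large $N$, some good trajectory ends in $B$. We fix one, and note that $|e|\le4K^{-1/2}$ for it.

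\vspace{0.5em}
\noindent(iii) {\it Proof of \eqref{flat}.} Let $|y'|\le3$. Modify the control of this trajectory by adding $2(y'-e)/K$ for $s\in[K/2,K]$. On this interval both controls have norm at most $4K^{-1/2}$, so the cost increases by at most $CK^{-(a-1)/2}+o(1)$. By \eqref{det} and $D=o(1)$,
$$
v(s_1,y')\le v(s_1,e)+CK^{-(a-1)/2}+o(1).
$$
Next, the optimal drift moves an agent by at most $2$ between $s=1$ and $s=s_1$. As $\tilde c\ge-C/N$, it follows that $v(1,y)\le\sup_{|y'|\le3}v(s_1,y')+o(1)$ for $|y|\le1$. Finally, \eqref{det} with the constant control leading from $0$ to $e$ gives $v(1,0)\ge v(s_1,e)-CK^{-a/2}-o(1)$. These three inequalities prove \eqref{flat}.

\vspace{0.5em}
\noindent(iv) {\it From flatness to the gradient.} Let $(Y_r)$ be the optimal diffusion from $(1,0)$, indexed by the elapsed time $r$. Put $\zeta(r):=\E[\nabla v(1-r,Y_r)]$ and $\bar\zeta_\sigma:=\fint_0^\sigma\zeta$, for $\sigma\le\frac12$. Let $k:[0,\sigma]\to\R^d$ be deterministic with $|k|\le1$. The process which starts at $-\int_0^\sigma k$ and uses the control $\beta(1-r,Y_r)+k(r)$ meets $Y$ at time $\sigma$. Comparing costs,
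\begin{equation}\label{shift}
v\Big(1,-\int_0^\sigma k\Big)-v(1,0)\ge-\int_0^\sigma\zeta\cdot k-C\int_0^\sigma|k|^a-\frac{C\sigma}N.
\end{equation}
Take first $\sigma=\frac12$ and $k$ constant of norm $\lambda\in(0,1)$. With \eqref{flat}, this yields
$$
|\bar\zeta_{1/2}|\le C\lambda^{a-1}+\lambda^{-1}\big(CK^{-(a-1)/2}+o(1)\big).
$$
Take next $k$ of norm $N^{-1/2}$, with opposite constant values on the two halves of $[0,\sigma]$. The left side of \eqref{shift} vanishes, and we get $|\bar\zeta_{\sigma/2}-\bar\zeta_\sigma|\le CN^{-(a-1)/2}$. After $O(\ln N)$ halvings we reach some $\sigma\le N^{-3}$, with $|\bar\zeta_\sigma-\bar\zeta_{1/2}|=o(1)$.

The function $\hat v(s',y'):=N^2v(1+N^{-2}s',N^{-2}y')$ has bounded gradient and bounded $(\partial_{s'}-\frac12\Delta)\hat v$ for $s'\in[-2,0]$. So $\nabla\hat v$ is uniformly H\"older for $s'\in[-1,0]$. For $r\le N^{-3}$ we have $\E|Y_r|\le CN^{-5/2}$, and therefore $\bar\zeta_\sigma=\nabla v(1,0)+o(1)$. Choosing $\lambda$ small, then $K$ large, we contradict \eqref{nondeg} as soon as $N$ exceeds a constant independent of $\eps$.

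\vspace{0.5em}
\noindent(v) {\it The density.} We return to $s=1-t$. We now know that $|X_1-X_t|\le C\sqrt s+|W_1-W_t|$. As in (ii), cubes of side $\sqrt s$ have $m(t)$-mass at most $Cs^{d/2}$. By summing Gaussian tails, we find a fixed $\Lambda$ such that at least half of the $\mu_1$-mass of $B_{\sqrt s}(x)$ comes from $B_{\Lambda\sqrt s}(x)$. The latter ball thus has $m(t)$-mass at least $s^{d/2}/C$.

For $s\le\frac12$, the drift is bounded by $C/\sqrt s$ between the times $1-2s$ and $1-s$. By scaling, the corresponding transition density has uniform two-sided Gaussian bounds, see Aronson \cite{Aro}. Integrating them against $m(1-2s)$ gives $m(1-s)\asymp1$. For $s\ge\frac12$, we use the Gaussian bounds from time $0$, and $\mu_0\asymp1$.
\end{proof}

\subsection{Existence of a solution to the planning problem}

\begin{Lemma}\label{lem:Q}
The solutions of Lemma \ref{lem:approx} satisfy $\int_0^{1-\eps}\!\int Q\le C$, with $C$ independent of $\eps$.
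\end{Lemma}

\begin{proof}
Fix $\kappa>0$ such that $\bar\mu:=\mu_1-\kappa\Delta\mu_1>0$, and an integer $k\ge q$. Choose a smooth flow $\bar m$ of positive probability densities which starts at $\mu_0$ and equals $\sum_{j\le k}\frac{(t-1)^j}{j!}(\Delta/2)^j\bar\mu$ near $t=1$. It solves the Fokker--Planck equation with drift $\bar b:=-\bar m^{-1}\nabla\Delta^{-1}(\partial_t\bar m-\frac12\Delta\bar m)$. As $|\bar b|\le Cs^k$, we have $c_t(\bar b)\le C$ on all of $[0,1]$. Hence
$$
\int u(1)\bar\mu-\int u(0)\mu_0\le\iint\bar m\big(c_t(\bar b)+f\big)\le C,\qquad\int u(1)\mu_1-\int u(0)\mu_0=\iint m\big(c_t(b)+f\big)\ge-C.
$$
Subtracting gives $-\int\mu_1\Delta u(1)\le C$. By \eqref{calc},
$$
\int_0^1\!\!\int mQ=\int\mu_0\Delta u(0)-\int\mu_1\Delta u(1)-\int_0^{1-\eps}\!\!\int\nabla f\cdot\nabla m.
$$
Proposition \ref{prop:drift} bounds $\nabla u(0)$ and gives $|\nabla f|\le C(1+|\nabla m|)$. So $I:=\int_0^{1-\eps}\!\int Q$ satisfies $I\le C+C\int_0^{1-\eps}\!\int|\nabla m|^2$. On the other hand, $\frac d{dt}\int m^2=-\int|\nabla m|^2-\int m^2\dv b$, and by \eqref{ceps},
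$$
|\dv b|^2\le Q\,\tr\nabla^2H^\eps(\nabla u)\le C(1+|b|)Q\le Cs^{-1/2}Q.
$$
Therefore $\int_0^{1-\eps}\!\int|\nabla m|^2\le C+C\sqrt I$, and $I\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm(i)}]
(i-1) Normalize $\int u(0)=0$. By Proposition \ref{prop:drift} and bootstrapping, the approximate solutions are bounded, as $\eps\to0$, in every $C^k([0,t_0]\times\T^d)$, $t_0<1$. A subsequence converges to a smooth solution $(u,m)$ of \eqref{HJB}--\eqref{FP} on $[0,1)\times\T^d$, which we fix from now on. It inherits the bounds of Proposition \ref{prop:drift}, and $\int_0^1\!\int Q<\infty$. It also inherits the bound $C\sqrt s$ on the Wasserstein distance between $m(t)$ and $\mu_1$.

To bound $\nabla m$, rescale parabolically by $\ell=\sqrt s$ around $(t,x)$. The rescaling of $\ell^{q-2}u$ has bounded gradient and solves a heat equation with bounded source, so its gradient is uniformly H\"older. The maps $z\mapsto\ell\nabla H(\ell^{1-q}z)$ are uniformly H\"older on bounded sets. Hence the rescaled drift is uniformly H\"older, and the Schauder estimate for \eqref{FP} gives $|\nabla m|\le C/\ell$. This proves \eqref{bounds}, and also
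\begin{equation}\label{gradf}
|\nabla f|\le Cs^{-1/2}.
\end{equation}

\noindent(i-2) Apply \eqref{calc} with $\Psi(z)=(1+|z|^2)^{\gamma/2}$. Since $Q\asymp(1+|\nabla u|)^{\gamma-2}|\nabla^2u|^2$, Gronwall's lemma and \eqref{gradf} give $\sup_t\int|\nabla u|^\gamma<\infty$. Let $\chi\in C_c^\infty(B_2)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_1$. Using $\Psi(z)(1-\chi(z/k))$ instead, we get for large $k$
$$
\sup_t\int_{|\nabla u|\ge2k}|\nabla u|^\gamma\le C\iint_{|\nabla u|\ge k}\big(Q+s^{-1/2}|\nabla u|^\gamma\big)\longrightarrow0\quad\mbox{as }k\to\infty.
$$
So the functions $|\nabla u(t)|^\gamma$ are uniformly integrable. Next, $w:=\chi(\nabla u/k)\nabla u$ is bounded, and $h:=-(\partial_t+\frac12\Delta)w$ is integrable on $(0,1)\times\T^d$ by \eqref{calc}. If $w_1$ is a weak-$*$ limit point of $w(t)$ as $t\to1$, then $w(t)=S_{1-t}w_1+\int_t^1S_{t'-t}h(t')dt'$. Hence $w(t)\to w_1$ in $L^1$. As $k$ is arbitrary, $\nabla u(t)$ converges in $L^\gamma$. Since $\frac d{dt}\int u$ is bounded, $u(t)$ converges in $W^{1,\gamma}$ to some $g$.

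\vspace{0.5em}
\noindent(i-3) We have $\partial_t\rho-\frac12\Delta\rho=-\dv G_0$, where $G_0:=mb-\frac12\nabla\mu_1$ is bounded in $L^q(\T^d)$, and $\rho(1)=0$ weakly. On $L^q$, the operators $S_\sigma\dv$ and $(S_{\sigma+s}-S_\sigma)\dv$ have norms at most $C\sigma^{-1/2}$ and $C\min(\sigma^{-1/2},s\sigma^{-3/2})$. The Duhamel integral of a field $G$ therefore varies by at most $C\sqrt s\,\sup_t\|G(t)\|_q$ between the times $1-s$ and $1$. It follows that $\rho(t)\to0$ in $L^q$, so $(u,m)$ is a solution in the sense of Definition \ref{def}.

We record two consequences. By (i-2), $G_0\in C([0,1];L^q)$. We may thus approximate $G_0$ in this space by smooth fields, for which the above variation is $O(s)$. This gives
\begin{equation}\label{rhosmall}
\|\rho(1-s)\|_q=o(\sqrt s).
\end{equation}
Further, the local $L^q$ gradient estimate for the heat equation gives
$$
\int_{1-\sigma}^1\|\nabla\rho\|_q^q\,dt\le C\int_{1-4\sigma}^1\big(\|G_0\|_q^q+\sigma^{-q/2}\|\rho\|_q^q\big)dt\le C\sigma.
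$$
So $\nabla\rho$ is bounded in $L^q$ along some sequence of times, and
\begin{equation}\label{tk}
\nabla\rho(t_k)\rightharpoonup0\ \mbox{ in }L^q,\qquad\mbox{for some }t_k\to1.
\end{equation}

\noindent(i-4) Let $F$ be non-decreasing in $m$, and let $(u',m')$ be another solution. With the notation $D_H(z',z):=H(z')-H(z)-\nabla H(z)\cdot(z'-z)$,
$$
\frac d{dt}\int(u-u')(m-m')=\int mD_H(\nabla u',\nabla u)+m'D_H(\nabla u,\nabla u')+(f-f')(m-m').
$$
The integral on the left vanishes at $t=0$ and as $t\to1$. Hence $\nabla u=\nabla u'$, then $m=m'$, and $u-u'$ is constant.
\end{proof}

\section{MFG planning problem: regularity at the final time}\label{sec:reg}

\subsection{The linearized planning problem}

In the next lemma, $A$ is symmetric and uniformly positive definite. There is no terminal condition on $w$ or $v$.

\begin{Lemma}\label{lem:lin}
{\rm(i)} Let $A$ be constant, let $w\in L^\infty_tL^2_x(\Cc_1;\R^d)$ be curl-free, and let $\varrho\in L^1(\Cc_1)$. Assume that, in the sense of distributions,
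$$
\partial_tw+\tfrac12\Delta w=0,\qquad\partial_t\varrho-\tfrac12\Delta\varrho+\dv(Aw)=0,\qquad\varrho(1)=0.
$$
Then $w$ and $\varrho$ are smooth on $\overline{\Cc_{1/2}}$. Their derivatives are bounded in terms of the above norms and of the extreme eigenvalues of $A$.

\noindent{\rm(ii)} Let $\alpha\in(0,1)$, let $A,G\in C^\alpha(\overline{\Cc_1})$, and let $\bar b,h$ be bounded. If $v,\varrho\in C^{1+\alpha}(\overline{\Cc_1})$ solve
$$
\partial_tv+\tfrac12\Delta v+\bar b\cdot\nabla v=h,\qquad\partial_t\varrho-\tfrac12\Delta\varrho+\dv(A\nabla v)=\dv G,\qquad\varrho(1)=0,
$$
then $\|(v,\varrho)\|_{C^{1+\alpha}(\Cc_{1/2})}\le C\big(\|h\|_\infty+\|G\|_{C^\alpha}+\|(v,\varrho)\|_\infty\big)$. Here $C$ depends only on $d$, $\alpha$, $\|\bar b\|_\infty$, $\|A\|_{C^\alpha}$ and the ellipticity of $A$.
\end{Lemma}

\begin{proof}
(i) Set $\Theta:=\Delta\varrho-\dv(Aw)$. The operator $\partial_t-\frac12\Delta$ maps both $\Delta\varrho$ and $\dv(Aw)$ to $-\Delta\dv(Aw)$. So $\Theta$ solves the forward heat equation, whose interior estimates hold up to the top of the cylinder. Since $\Theta$ is a sum of space derivatives of integrable functions, all its derivatives are bounded on $\Cc_{7/8}$.

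By the equations, $w$ and $\varrho$ are continuous up to $t=1$ with values in distributions. The trace $w(1)$ is a gradient, it belongs to $L^2$, and
\begin{equation}\label{elliptic}
\dv\big(Aw(1)\big)=\Delta\varrho(1)-\Theta(1).
\end{equation}
As $\varrho(1)=0$, elliptic regularity shows that $w(1)$ is smooth. The backward heat equation then makes $w$ smooth up to $t=1$, and the forward equation does the same for $\varrho$. Each step comes with estimates on a slightly smaller set.

\vspace{0.5em}
\noindent(ii) Assume first that $A$ is constant and $\bar b=0$. Let $v'$ be the backward heat potential of $h$, and $\varrho'$ the forward heat potential of $\dv(G-A\nabla v')$, after cutting off the data. Their $C^{1+\alpha}$ norms are at most $C(\|h\|_\infty+\|G\|_{C^\alpha})$. On a smaller cylinder, $(\nabla(v-v'),\varrho-\varrho')$ solves the equations of (i), with terminal value $-\varrho'(1)$ for the second component. By \eqref{elliptic} and the elliptic Schauder estimate, $v(1)$ is locally bounded in $C^{1+\alpha}$ as required. The parabolic estimates then bound $v$, and next $\varrho$.

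On cylinders away from $t=1$, the same bound follows from the interior estimates for the two equations, taken in this order. The general case now follows by the usual freezing of coefficients and absorption, with $\bar b\cdot\nabla v$ included in $h$ and the oscillation of $A$ included in $G$.
\end{proof}

\subsection{A Caccioppoli inequality}

We introduce the convex functions $\phi(\xi):=|\xi|^2(1+|\xi|)^{\gamma-2}$ and $\psi(\xi):=|\xi|^2(1+|\xi|)^{q-2}$, which satisfy
\begin{equation}\label{young}
|\xi|\,|\xi'|\le C\big(\phi(\xi)+\psi(\xi')\big).
\end{equation}
Let $\langle\cdot\rangle_r$ denote the average over $\Cc_r(x_0)$ with respect to the measure $s^{-1/2}dt\,dx$. This weight matches the drift bound in \eqref{bounds}. For $p\in\R^d$, define the {\it excess}
$$
E(x_0,r,p):=\big\langle\phi(\nabla u-p)\big\rangle_r+\Big(\frac1r\fint_{\Cc_r(x_0)}|\rho|\Big)^2+r.
$$
In the rest of this section $|p|\le M$, and constants may depend on $M$. Put $z:=\nabla u-p$ and $b_0:=\nabla H(p)$. Assumption \ref{ass} gives
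\begin{equation}\label{struct}
D_H(\nabla u,p)\asymp\phi(z),\qquad\psi(b-b_0)\le C\phi(z),\qquad|z||\nabla b|+|b-b_0||\nabla^2u|\le C\sqrt{\phi(z)Q}.
\end{equation}
On $\Cc_r(x_0)$, equation \eqref{FP} can be written as
\begin{equation}\label{rhoeq}
\partial_t\rho-\tfrac12\Delta\rho+b_0\cdot\nabla\rho=-\dv G,\qquad G=m(b-b_0)+O(r),
\end{equation}
where the last term is $b_0\mu_1-\frac12\nabla\mu_1$ minus its value at $x_0$.

For $s\le\frac12$, let $\Wc(t,x):=(1-2s,1-s/2)\times B_{\sqrt s}(x)$. After rescaling this cylinder to unit size, the equation $\Lc z=\nabla f$ has bounded drift. The interior $L^p$ estimates and \eqref{gradf} give, for any $\alpha\in(0,1)$,
\begin{equation}\label{interior}
|z(t,x)|+\sqrt s\,|\nabla^2u(t,x)|+s^{\alpha/2}[z]_\alpha\le C\Big(\fint_{\Wc(t,x)}|z|+\sqrt s\Big).
\end{equation}
Here the H\"older seminorm is taken within parabolic distance $\sqrt s/4$ of $(t,x)$.

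\begin{Proposition}\label{prop:cacc}
If $|p|\le M$ and $E:=E(x_0,r,p)\le1$, then
$$
\big\langle\psi(\nabla\rho)\big\rangle_{r/3}+\sup_{0<s<r^2/16}\ \fint_{B_{r/4}(x_0)}\phi\big(\nabla u(1-s)-p\big)\le CE.
$$
\end{Proposition}

\begin{proof}
(i) Write $\rho=\rho'+\rho''$, where $\rho'$ solves \eqref{rhoeq} on $\R^d$ with $G{\bf1}_{\Cc_r}$ in place of $G$, and vanishes at $t=1-r^2$. After the change of variable $x\mapsto x-b_0t$, the map $G\mapsto\nabla\rho'$ is a parabolic Calder\'on--Zygmund operator. Such an operator is bounded on all weighted Lebesgue spaces with exponent in $(1,\infty)$ and Muckenhoupt weight, see e.g.\ Dong and Kim \cite{DK}. This applies to the $A_1$ weight $|1-t|^{-1/2}$. Marcinkiewicz interpolation and \eqref{struct} then give $\langle\psi(\nabla\rho')\rangle_r\le C\langle\psi(G)\rangle_r\le CE$.

Also $\fint_{\Cc_r}|\rho'|\le Cr\fint_{\Cc_r}|G|\le Cr\sqrt E$, by Jensen's inequality. Since $\rho''$ solves the homogeneous equation in $\Cc_r$, we have $\sup_{\Cc_{r/3}}|\nabla\rho''|\le Cr^{-1}\fint_{\Cc_r}|\rho''|\le C\sqrt E$. This proves the first bound. Together with \eqref{interior}, Jensen's inequality and Fubini's theorem, it gives
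$$
\langle\Xi\rangle_{r/3}\le CE,\qquad\mbox{where}\quad\Xi:=\phi(z)+\phi(\sqrt s\,\nabla^2u)+\psi(\nabla\rho)+r.
$$
Call a term {\it admissible} if it is bounded by $C\Xi/(r\sqrt s)$. Its integral over $\Cc_{r/3}$ is then at most $Cr^dE$. Since $\sqrt s\le r\le\min(1,\Xi)$, the terms $\Xi/r^2$, $(1+\Xi)/\sqrt s$ and $(1+\Xi)/r$ are admissible.

\vspace{0.5em}
\noindent(ii) Let $\eta$ be a standard cutoff, equal to $1$ on $\Cc_{r/4}$ and supported in $(1-r^2/9,1]\times B_{r/3}$. Using the two equations and integrating by parts,
\begin{equation}\label{mixed}
\begin{aligned}
\frac d{dt}\int\eta^2z\cdot\nabla\rho={}&\int\eta^2mQ+\int m\,\partial_j(\eta^2)\,z_i\,\partial_ib_j\\
&+\int\Big(\nabla\eta^2\cdot\nabla^2u\,\nabla\rho+\big(\Lc\eta^2\big)\,z\cdot\nabla\rho+\eta^2\nabla f\cdot\nabla\rho\Big)\\
&+\int\Big((b\cdot\nabla\eta^2)\,z\cdot\nabla\mu_1+\tfrac12\eta^2z\cdot\nabla\Delta\mu_1-H(\nabla u)\dv(\eta^2\nabla\mu_1)\Big).
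\end{aligned}
\end{equation}
In this computation we wrote $-\int\eta^2z_i\partial_i\partial_j(mb_j)=\int\partial_j(\eta^2z_i)\partial_i(mb_j)$. The resulting term $\eta^2(\nabla^2u\,b)\cdot\nabla m$ combines with the transport term of $z$ to leave $\eta^2\nabla[H(\nabla u)]\cdot\nabla\mu_1$, which is the last term above.

The terms in the second line are admissible. This follows from \eqref{young}, applied to $\sqrt s\,\nabla^2u$ or $z$ and to $\nabla\rho$, from $|\Lc\eta^2|\le C/(r\sqrt s)$, and from \eqref{gradf}. The terms in the third line are bounded by $C(1+\phi(z))/r$, so they are admissible too. By \eqref{struct}, the second integrand in the first line is bounded by $\frac12\eta^2mQ+C\phi(z)/r^2$. We integrate \eqref{mixed} up to the times $t_k$ of \eqref{tk}. Since $z(t_k)$ converges strongly in $L^\gamma$, the boundary term tends to zero. Hence
$$
\iint\eta^2Q\le Cr^dE.
$$

\noindent(iii) Let $D:=D_H(\nabla u,p)$. By \eqref{calc},
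$$
\frac d{dt}\int\eta^2Dm=\int m\Big(\tfrac12\eta^2Q+\eta^2(b-b_0)\cdot\nabla f+D\,\Lc\eta^2+\nabla\eta^2\cdot\nabla^2u\,(b-b_0)\Big).
$$
By \eqref{struct} and \eqref{gradf}, the integrand is at most $C\eta^2Q$ plus admissible terms. Integrating in time gives the second bound.
\end{proof}

\subsection{Partial regularity of the solution}

\begin{Lemma}\label{lem:decay}
For each $M$, there are $\lambda\in(0,\frac18)$ and $\eps_0,C_0>0$ with the following property. If $|p|\le M$ and $E:=E(x_0,r,p)\le\eps_0$, then there is $p'$ such that
$$
|p'-p|\le C_0\sqrt E\qquad\mbox{and}\qquad E(x_0,\lambda r,p')\le E/2.
$$
\end{Lemma}

\begin{proof}
The constants $\lambda$ and $C_0$ are fixed below in terms of $M$ and the data. If no $\eps_0$ works, there are counterexamples $(x_k,r_k,p_k)$ with $\delta_k^2:=E(x_k,r_k,p_k)\to0$. Note that $r_k\le\delta_k^2$. We may assume that $(x_k,p_k)\to(x_*,p_*)$. Rescale $\Cc_{r_k}(x_k)$ to $\Cc_1$, and consider there
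$$
w_k:=\frac{\nabla u-p_k}{\delta_k},\qquad\varrho_k:=\frac\rho{r_k\delta_k}.
$$
By \eqref{interior}, a subsequence of $w_k$ converges uniformly on $\Cc_{1/4}\cap\{s\ge\sigma\}$, for every $\sigma>0$, to a curl-free field $w$. On these sets, the rescaled drift $r_kb$ and the source $r_k^2\nabla f/\delta_k$ tend to zero. So $\partial_tw+\frac12\Delta w=0$. By Proposition \ref{prop:cacc},
\begin{equation}\label{slices}
\sup_{0<s<1/16}\int_{B_{1/4}}\phi(\delta_kw_k)\le C\delta_k^2,
\end{equation}
and in particular $\|w\|_{L^\infty_tL^2_x}\le C$.

The functions $\varrho_k$ are bounded in $L^1(\Cc_1)$, so the rescaled densities tend to $\mu_1(x_*)$ in $L^1$. Let $G_k$ be the field in \eqref{rhoeq}. By \eqref{struct}, \eqref{slices} and Jensen's inequality, $G_k/\delta_k$ is bounded in $L^\infty_tL^1_x(\Cc_{1/4})$. Hence it converges in $L^1(\Cc_{1/4})$ to $Aw$, where $A:=\mu_1(x_*)\nabla^2H(p_*)$. Proposition \ref{prop:cacc} also bounds $\nabla\varrho_k$ in $L^1(\Cc_{1/4})$. By \eqref{rhoeq} and the Aubin--Lions--Simon lemma \cite{Sim}, a subsequence of $\varrho_k$ converges in $L^1(\Cc_{1/4})$ to some $\varrho$.

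Since $\rho(1)=0$, the weak form of \eqref{rhoeq} holds without boundary term for test functions which do not vanish at $t=1$. It passes to the limit, so Lemma \ref{lem:lin} (i) applies to $(w,\varrho)$ on $\Cc_{1/4}$. Let $w_0$ be the value of $w$ at $(t,x)=(1,0)$. We obtain $|w_0|\le C_0$, and
$$
|w-w_0|\le C\lambda,\qquad|\varrho|\le C\lambda^2\qquad\mbox{on }\Cc_\lambda,\quad\lambda<\tfrac18.
$$
Take $p_k':=p_k+\delta_kw_0$. By \eqref{slices}, the region $\{s<\sigma\}$ contributes at most $C_\lambda\sqrt\sigma$ to the average $\delta_k^{-2}\langle\phi(\delta_k(w_k-w_0))\rangle_\lambda$. On the rest of $\Cc_\lambda$ the convergence is uniform. Letting $k\to\infty$ and then $\sigma\to0$,
$$
\limsup_k\delta_k^{-2}E(x_k,\lambda r_k,p_k')\le C_1\lambda^2+\lambda,
$$
where $C_1$ does not depend on $\lambda$ or on the sequence. This is a contradiction if $C_1\lambda^2+\lambda<\frac12$.
\end{proof}

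\begin{Proposition}\label{prop:eps}
For each $M$, there is $\eps_1>0$ such that $x_0\notin\Sigma$ whenever $E(x_0,r,p)<\eps_1$ for some $r>0$ and $|p|\le M$.
\end{Proposition}

\begin{proof}
(i) By continuity, $E(x,r,p)<\eps_1$ for all $x$ near $x_0$. If $\eps_1$ is small, we can iterate Lemma \ref{lem:decay} with $M+1$ in place of $M$, since the increments of $p$ are bounded by a geometric series. Let $p(x)$ be the limit vector, and define $\alpha\in(0,1)$ by $\lambda^{2\alpha}=\frac12$. Then $E(x,r',p(x))\le C(r')^{2\alpha}$ for all $r'\le r$, where $C$ now depends on $r$.

By \eqref{interior}, at all points $(t,y)$ with $s$ small and $|y-x|\le\sqrt s$, we have $|\nabla u-p(x)|\le Cs^{\alpha/2}$ and $[\nabla u]_\alpha\le C$. The first bound, with $\sqrt s=|x-x'|$, gives $|p(x)-p(x')|\le C|x-x'|^\alpha$. These estimates show that $\nabla u\in C^\alpha$ on a closed cylinder centered at $x_0$. By \eqref{HJB}, $u\in C^{1+\alpha}$ on a smaller one. The forward equation \eqref{FP} then gives $m\in C^\alpha$, and next $m\in C^{1+\alpha}$, up to $t=1$.

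\vspace{0.5em}
\noindent(ii) Let $\partial^h$ be a difference quotient in space with increment $h$. The pair $(\partial^hu,\partial^h\rho)$ solves the system of Lemma \ref{lem:lin} (ii). The coefficients $\bar b$ and $A/m$ are the averages of $\nabla H$ and $\nabla^2H$ on the segment from $\nabla u$ to $\nabla u(\cdot+h)$. The source of the first equation is $\partial^hf$, which is uniformly bounded. The field in the second is $\frac12\nabla\partial^h\mu_1-b(\cdot+h)\partial^hm$, which is uniformly bounded in $C^\alpha$. Letting $h\to0$ gives $\nabla u,\nabla m\in C^{1+\alpha}$ on a smaller cylinder.

Suppose that all space derivatives of $(u,m)$ of order at most $k$ are in $C^{1+\alpha}$. Difference quotients of the derivatives of $(u,\rho)$ of order $k$ then solve a system of the same form, with $\bar b=b$ and $A=m\nabla^2H(\nabla u)$. Its sources are controlled by the $C^\alpha$ norms of the derivatives of order at most $k+1$. So the property holds for $k+1$. By covering, the loss in radius at each step can be made arbitrarily small. All space derivatives are thus continuous on a fixed closed cylinder, and the equations give the time derivatives.
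\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm(ii)}]
The set $\Sigma$ is closed by definition. Center the averages at $x$, and integrate over $x\in\T^d$. By part (i) of the theorem,
$$
\int\big\langle|\nabla u-\nabla g(x)|^\gamma\big\rangle_r\,dx\le C\sup_{s<r^2}\|\nabla u(1-s)-\nabla g\|_\gamma^\gamma+C\sup_{|y|<r}\|\nabla g(\cdot+y)-\nabla g\|_\gamma^\gamma\longrightarrow0
$$
as $r\to0$. By \eqref{rhosmall}, also $\int\big(r^{-1}\fint_{\Cc_r(x)}|\rho|\big)dx\to0$. Along some sequence $r_k\to0$, both integrands tend to zero almost everywhere. Since $\phi(\xi)\le C(|\xi|+|\xi|^\gamma)$, we get $E(x,r_k,\nabla g(x))\to0$ for almost every $x$. Proposition \ref{prop:eps}, with $M=|\nabla g(x)|$, shows that such an $x$ is not in $\Sigma$.
\end{proof}

\section{MFG planning problem under quadratic growth}\label{sec:quad}

In this section $\gamma=2$, so that $Q\asymp|\nabla^2u|^2$ and $|\nabla b|\le C|\nabla^2u|$. We write $\|\cdot\|$ for the norm of $L^2(\T^d)$, and set
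$$
j(s):=1+\|\nabla^2u(1-s)\|^2+\|\nabla^2\rho(1-s)\|^2,\qquad J(\sigma):=\int_0^\sigma j(s)\,ds.
$$

\begin{Lemma}\label{lem:hole}
There is $\delta\in(0,\frac12]$ such that $J(\sigma)+\sigma^{-1}\|\rho(1-\sigma)\|^2\le C\sigma^\delta$ for all $\sigma\in(0,1]$.
\end{Lemma}

\begin{proof}
We use the equation
$$
\partial_t\rho-\tfrac12\Delta\rho+b\cdot\nabla\rho=\tfrac12\Delta\mu_1-b\cdot\nabla\mu_1-m\dv b,
$$
whose right side has norm at most $C(1+\|\nabla^2u\|)$. Integration by parts and the Gagliardo--Nirenberg inequality give
$$
\Big|\int\Delta\rho\;b\cdot\nabla\rho\Big|\le C\|\nabla b\|\,\|\nabla\rho\|_4^2\le C\|\nabla b\|\,\|\rho\|_\infty\|\nabla^2\rho\|.
$$
Testing the equation with $-\Delta\rho$, we deduce that
\begin{equation}\label{H1}
\frac d{dt}\|\nabla\rho\|^2+\frac12\|\nabla^2\rho\|^2\le C\big(1+\|\nabla^2u\|^2\big).
\end{equation}
In particular, $J(1)<\infty$ and $\sup_t\|\nabla\rho\|<\infty$. Testing instead with $\rho$, and using $\int\rho\,b\cdot\nabla\rho=-\frac12\int\rho^2\dv b$ with $\rho$ bounded, we get $|\frac d{dt}\|\rho\|^2|\le C\|\rho\|\sqrt j$. Since $\rho(1)=0$,
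\begin{equation}\label{rhoJ}
\|\rho(1-\sigma)\|\le C\sqrt{\sigma J(\sigma)}.
\end{equation}
On the torus, \eqref{mixed} with $\eta=1$ and $p=0$ reads $\frac d{dt}\int\nabla u\cdot\nabla\rho=\int mQ+O(1)$. Integrate this identity and \eqref{H1} from $1-\sigma$ to $t_k$, and let $k\to\infty$. At time $1-\sigma$, we have $|\int\nabla u\cdot\nabla\rho|+\|\nabla\rho\|^2\le C\|\rho\|\sqrt j$. With \eqref{rhoJ}, we obtain
$$
J(\sigma)\le C\sqrt{\sigma J(\sigma)j(\sigma)}+C\sigma.
$$
As $j\ge1$, this gives $J\le C\sigma J'$, and hence $J(\sigma)\le J(1)\sigma^{1/C}$. The bound on $\rho$ follows from \eqref{rhoJ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm(iii)}]
(iii-1) We have $\|(\partial_t+\frac12\Delta)\nabla u\|=\|\nabla f-\nabla^2u\,b\|\le Cs^{-1/2}\sqrt{j(s)}$. Summing over dyadic time intervals, Duhamel's formula and Lemma \ref{lem:hole} give
$$
\|\nabla u(1-s)-S_s\nabla g\|\le Cs^{\delta/2}.
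$$
For $\sigma\le1$, choose $s\in(\sigma/2,\sigma)$ with $j(s)\le C\sigma^{\delta-1}$. Let $\Pi$ be the projection on the frequencies of modulus between $\sigma^{-1/2}$ and $2\sigma^{-1/2}$. Then
$$
\|\Pi\nabla g\|\le C\|\Pi S_s\nabla g\|\le C\sigma^{\delta/2}+C\sqrt{\sigma j(s)}\le C\sigma^{\delta/2}.
$$
Hence $g\in W^{1+\delta/2,2}$, which embeds in a H\"older space if $d\le2$. The same estimates give $\|\nabla g(\cdot+y)-\nabla g\|\le C|y|^\delta$ and $\|\nabla u(1-s)-\nabla g\|\le Cs^{\delta/2}$.

\vspace{0.5em}
\noindent(iii-2) Define
$$
p_r(x):=\fint_{B_r(x)}\nabla g,\qquad e(x,r):=E\big(x,r,p_r(x)\big)+\fint_{B_r(x)}|\nabla g-p_r(x)|^2.
$$
By (iii-1) and Lemma \ref{lem:hole}, $\int e(x,r)dx\le Cr^{2\delta}$. Moreover, $e(x,r)\le Ce(y,2r)$ whenever $|x-y|<r$. The set $\{e(\cdot,r)>r^\delta\}$ can therefore be covered by $Cr^{\delta-d}$ balls of radius $2r$. It follows that the points which lie in this set for infinitely many $r=2^{-k}$ form a set of Hausdorff dimension at most $d-\delta$.

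At any other point $x$, we have $\sum_k\sqrt{e(x,2^{-k})}<\infty$. Then $p_{2^{-k}}(x)$ converges and the excess tends to zero, so that $x\notin\Sigma$ by Proposition \ref{prop:eps}. This proves the statement with $\delta/2$ in place of $\delta$.
\end{proof}

\end{document}
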